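# Consistent Query Answering via ASP without Recursive Aggregates: Tight Bounds for Order-Free Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A database that violates its integrity constraints can still be queried, by keeping the answers that hold in all its maximal consistent subsets, called *repairs*. Manna, Ricca and Terracina compute these answers with a logic program that has one answer set per repair. Under cyclic inclusion dependencies, their program recurses through #count aggregates. This paper determines the price of removing that recursion in *order-free* programs, which test database values only for equality and use counts only in comparisons.

We give a schema with one relation, one key and two foreign superkeys, and a one-atom query, with the following property. Every correct order-free program without aggregates has $(\Omega(n/w))^n$ answer sets on some database with $n$ values and a *single* repair. Here $w$ bounds the arities and the number of variables per rule, and $n$ is large. With non-recursive #count aggregates, the bound is $2^{n^{\Omega(1/w)}}$. Both bounds are unconditional and are optimal up to the hidden constants. The blow-up disappears if the cyclic dependencies are *safe* foreign superkeys, and neither half of this condition suffices alone. It also disappears if programs may use a built-in order.

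## 1 Introduction

Consistent query answering (CQA) asks for the answers to a query that are true in every repair of an inconsistent database. A common way to compute them is Answer Set Programming (ASP). The constraints are compiled into a program that does not depend on the data, the answer sets of the program describe the repairs, and cautious reasoning returns the consistent answers.

Manna, Ricca and Terracina (2013), henceforth MRT, give such a compilation for denial constraints and inclusion dependencies under the *CM-complete* semantics, in which repairs only delete facts. Their program has exactly one answer set per repair, and their optimizations aim to reduce this number further. Cyclic inclusion dependencies remain the difficult case. For these the program contains recursive aggregates, and MRT attribute the slowdown seen in their experiments to the need for this construct.

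In terms of expressive power there is no such need. The problem is in $\Pi^p_2$, and disjunctive programs without aggregates express all $\Pi^p_2$ queries (Eiter et al. 1997). That general translation, however, guesses a linear order on the $n$ values of the database, which multiplies the number of answer sets by $n!$. We ask whether the encoding of MRT can be freed of recursive aggregates at a smaller price.

The program of MRT is *order-free*: unless the constraints or the query do so, it never compares two values by size. We answer the question for order-free programs, allowing arbitrary disjunction, negation and auxiliary predicates. Let $w$ bound the arities and the number of variables per rule. Our contributions are the following.

- Without aggregates, guessing an order is nearly optimal. For a fixed schema and query, $(\Omega(n/w))^n$ answer sets are needed on databases with one repair. Even for one ternary relation with a unary key and a unary inclusion dependency, the number needed is exponential in the number of facts.
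- Non-recursive comparisons of counts help, but $2^{n^{1/(w+1)}}$ answer sets are still needed.
- For every schema and query without order comparisons, and all large $w$, we give encodings in these two languages with at most $(3n/w)^n$ and $2^{n^{4/w}}$ answer sets per repair, respectively, for large $n$.
- If all cyclic inclusion dependencies are *safe foreign superkeys*, a class that MRT introduced to obtain decidability under other semantics, then one answer set per repair is possible without aggregates. Both lower bounds return if either "safe" or "foreign superkey" is dropped.

The lower bounds use no complexity-theoretic assumption. They combine a pumping lemma for symmetric answer sets with a structure theorem for large permutation groups. The restriction to order-free programs is necessary, as we show that a built-in order can replace the recursive aggregates.

Section 2 fixes the framework. Section 3 proves the lower bounds, and Section 4 gives the matching encodings. Section 5 discusses related work and the scope of the results.

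## 2 Framework

Values come from a countably infinite set $\Gamma$. We write $[k]$ for $\{1,\dots,k\}$ and $\mathrm{dom}(D)$ for the set of values occurring in $D$. Logarithms are binary.

### 2.1 Constraints and repairs

A *schema* $\mathcal G$ consists of finitely many relation names and finitely many constraints of two kinds.

- A *denial constraint* (DC) forbids a conjunction of atoms and comparisons.
- An *inclusion dependency* (IND) has the form $r_1(\bar x_1)\to r_2(\bar x_2)$, with no variable repeated inside an atom. Variables occurring only on the right are existentially quantified. The sets $\pi_L$ and $\pi_R$ contain the positions of the shared variables in $\bar x_1$ and $\bar x_2$.

A variable that occurs only once may be written $\_$. A *key dependency* is a set of DCs stating that distinct facts of $r$ differ on a set of positions $key(r)$. Each relation has at most one. If it has none, $key(r)$ contains all its positions.

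**Definition 1.** An IND from $r_1$ to $r_2$ is

- a *foreign superkey* (FSK) if $\pi_R\supseteq key(r_2)$;
- *safe* if $\pi_L\subseteq key(r_1)$, and an SFSK if it is a safe FSK;
- *non-key-conflicting* (NKC) if $\pi_R$ is not a proper superset of $key(r_2)$;
- *cyclic* if it lies on a cycle of the graph whose nodes are the relation names and whose arcs are the INDs.

A *database* $D$ is a finite set of facts. A *repair* of $D$ is a maximal subset of $D$ satisfying the constraints; this is the CM-complete semantics (Chomicki and Marcinkowski 2005). A *query* is a union of conjunctive queries, and its *consistent answers* are the tuples it returns on every repair. Throughout, the only comparison allowed in DCs and queries is $\neq$.

### 2.2 Order-free programs

A *program* is a finite set of function-free rules
$$a_1\vee\dots\vee a_i\leftarrow l_1,\dots,l_j\qquad(i,j\ge0).$$
A body literal is an atom, an atom under $\mathit{not}$, an equality or inequality of terms, or an *aggregate atom* $\tau\odot\tau'$ with $\odot\in\{=,\ne,<,\le,>,\ge\}$. Each of $\tau,\tau'$ is a natural number or a term $\#\mathrm{count}\{\bar y:\gamma\}$, where $\gamma$ is a conjunction of non-aggregate literals.

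Variables occurring only inside count terms are *local*, and the others are *global*. The variables $\bar y$ are local, and the term counts the tuples for $\bar y$ that extend to an assignment of the local variables satisfying $\gamma$.

Thus values cannot be compared by size, and counts cannot be stored in atoms. This is what *order-free* means, and all programs are order-free unless stated otherwise. The *width* of a program is the least $w\ge1$ that bounds all arities, including those of the schema, and the number of variables in each rule.

Given $D$ and a program $P$, variables range over the *universe* $V$, the set of values occurring in $D$ or $P$. A set $M$ of atoms is an *answer set* of $D\cup P$ if it is a minimal model of $D$ together with the ground rules whose bodies are true in $M$ (Faber et al. 2011).

A program is *aggregate-stratified* if its predicates can be assigned levels so that, in each rule with a nonempty head, the head predicates have one common level, the body predicates have at most that level, and the predicates inside aggregates have a smaller level. Aggregate-free programs are a special case. Negation need not be stratified.

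Let $P^M$ consist of $D$ and the ground rules whose bodies are true in $M$, with everything except the positive ordinary atoms removed from the bodies. We use the following standard characterization.

**Lemma 1.** If $P$ is aggregate-stratified, then $M$ is an answer set of $D\cup P$ iff $M$ is a minimal model of $P^M$.

*Proof.* The two reducts have the same heads, and their bodies are true in $M$. So $M$ is a model of one iff it is a model of the other.

Suppose it is, and let $N\subsetneq M$ be a model of either. Let $i$ be the least level on which $N$ and $M$ differ. Obtain $N'\subsetneq M$ by adding to $N$ all atoms of $M$ of level above $i$. A rule of either reduct with head level above $i$ has a true head in $N'$. In a rule with head level at most $i$, all literals other than positive ordinary atoms are true in both $N$ and $N'$, and these two sets agree on the atoms of the rule. Hence $N'$ is a model of both reducts. ∎

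**Definition 2.** A program $P$ *computes* a query $q$ over $\mathcal G$ if, for every database $D$ and tuple $t$ over $\mathrm{dom}(D)$, the atom $ans(t)$ belongs to all answer sets of $D\cup P$ iff $t$ is a consistent answer to $q$.

This definition does not require answer sets to represent repairs in any way.

### 2.3 The encoding with recursive aggregates

The general encoding of MRT (their Section 3.1) collects the deleted facts of a relation $g$ in $g^c$ and the remaining ones in $g^r$. Each DC becomes a disjunctive rule. Each IND becomes a rule that deletes a fact once all its witnesses are deleted. The answer sets describe the minimal sets of deletions, so there is exactly one per repair.

**Example 1.** The schema $\mathcal G_1$ has one relation $rota(\mathit{employee},\mathit{shift},\mathit{next})$. An employee works one shift, so $key(rota)=\{1\}$. The next shift must be staffed as well:
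$$rota(\_,\_,Z)\to rota(\_,Z,\_).$$
This IND is unary, cyclic and NKC. It is encoded by the rule
$$\begin{aligned}rota^c(X,Y,Z)\leftarrow{}& rota(X,Y,Z),\\ &\#\mathrm{count}\{X',Z':rota^c(X',Z,Z')\}=\#\mathrm{count}\{X',Z':rota(X',Z,Z')\}.\end{aligned}$$
Take shifts $a_0,\dots,a_h$, put $a_{h+1}=a_0$, and take a disjoint set $H$ of employees. The *full rota* consists of the facts $rota(x,a_i,a_{i+1})$ with $x\in H$ and $0\le i\le h$. A nonempty consistent subset must staff all shifts with distinct employees, so one exists iff $|H|\ge h+1$. ∎

Table 1 collects the known and the new bounds.

**Table 1.** Worst-case number of answer sets per repair of the best program of width at most $w$, on databases with $n$ values ($w$ large, and $n$ large in terms of the program).

| Language | Arbitrary schemas | All cyclic INDs are SFSKs |
|---|---|---|
| recursive aggregates | 1 (MRT) | 1 (MRT) |
| aggregate-stratified | $2^{n^{\Theta(1/w)}}$ (Theorems 2, 4) | 1 (Theorem 5) |
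| aggregate-free | $(\Theta(n/w))^n$ (Theorems 2, 4) | 1 (Theorem 5) |
| aggregate-free, with built-in order | 1 (Theorem 4) | 1 (Theorem 5) |

## 3 Lower Bounds

The argument has three steps. A sufficiently symmetric answer set can be pumped to an answer set for a larger database. If there are few answer sets, each of them is sufficiently symmetric. Finally, for suitable schemas, enlarging the database changes the consistent answer.

### 3.1 Pumping symmetric answer sets

**Definition 3.** Let $m\ge3$. A group $A\le\mathrm{Sym}(V)$ is *$m$-natural* if $V$ can be written as a disjoint union $F\cup([d]\times[m])$, with $d\ge1$, so that $A$ consists of the maps that fix $F$ pointwise and send $(e,i)$ to $(e,\sigma(i))$, for $\sigma\in\mathrm{Alt}(m)$. The sets $\{e\}\times[m]$ are the *rows*, and the sets $[d]\times\{i\}$ are the *columns*.

For $k\ge m$, let $V_k=F\cup([d]\times[k])$, where the new columns consist of fresh values. The group $\mathrm{Sym}(k)$ acts on $V_k$ by permuting the columns. For a set $M$ of atoms over $V$, let $M_k$ be the closure of $M$ under this action.

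**Lemma 2.** Let $P$ be an aggregate-stratified program of width $w$, and let $M$ be an answer set of $D\cup P$. Let $D$ and $M$ be invariant under an $m$-natural group on the universe $V$, where $m\ge w+2$ and $F$ contains the constants of $P$. Assume that

(a) $P$ is aggregate-free, or

(b) $d=1$ and $m\ge w+2\beta$, where $\beta$ is the maximum of $(|F|+w)^w$ and the numbers occurring in aggregate atoms of $P$.

Then $M_k$ is an answer set of $D_k\cup P$ for every $k\ge m$.

*Proof.* The universe of $D_k\cup P$ is $V_k$. An atom meets at most $w$ columns, and $\mathrm{Alt}(m)$ is $(m-2)$-transitive. So the atoms of $M_k$ over $V$ are exactly those of $M$.

*Claim.* If the global variables of a rule are instantiated in $V$, then each literal of the rule has the same truth value in $M$ and in $M_k$.

For non-aggregate literals this was just shown. For an aggregate atom we are in case (b). Suppose the global variables take $u$ distinct values outside $F$, and let $K\le\mathrm{Sym}(k)$ be the pointwise stabilizer of these values.

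Consider a term $\#\mathrm{count}\{\bar y:\gamma\}$, and note that $u+|\bar y|\le w$. A $K$-orbit of tuples for $\bar y$ is described by a *pattern*. Each entry of a pattern is an element of $F$, one of the $u$ values, or one of $j$ further values, which are numbered by first occurrence. There are at most $\beta$ patterns, and they do not depend on $k$. A pattern with $j$ further values describes
$$(k-u)_j=(k-u)(k-u-1)\cdots(k-u-j+1)$$
tuples.

Whether these tuples are counted does not depend on $k\ge m$, since any assignment of the local variables can be moved into $V$ by an element of $K$. Hence the term evaluates to $\sum_{j\le w-u}a_j(k-u)_j$, where the $a_j$ are natural numbers independent of $k$ with sum at most $\beta$. A numerical constant has the same form.

The difference of the two sides of the aggregate atom is therefore $\sum_{j\le w-u}e_j(k-u)_j$, with integers $e_j$ satisfying $\sum_j|e_j|\le2\beta$. For $1\le j\le w-u$ we have
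$$(k-u)_j/(k-u)_{j-1}=k-u-j+1>m-w\ge2\beta .$$
So for all $k\ge m$ the difference has the sign of the last nonzero $e_j$, and it vanishes if there is none. This proves the claim.

Every ground rule over $V_k$ is mapped by a column permutation to one whose global variables are instantiated in $V$. By the claim and the invariance of $M_k$, the set $M_k$ is a model of $D_k\cup P$, and hence of $P^{M_k}$.

Suppose that $N\subsetneq M_k$ is also a model of $P^{M_k}$. This reduct is invariant under column permutations, so we may assume that some atom of $M_k\setminus N$ is over $V$. By the claim, $P^M\subseteq P^{M_k}$. The rules of $P^M$ mention only atoms over $V$, so $N\cap M$ is a model of $P^M$. It is a proper subset of $M$, contradicting Lemma 1. Thus $M_k$ is a minimal model of $P^{M_k}$, and Lemma 1 concludes the proof. ∎

### 3.2 Large permutation groups

We now show that exponential order already forces a natural subgroup. We use three published results.

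**(G1)** A primitive group of degree $k$ that does not contain $\mathrm{Alt}(k)$ has order at most $4^k$ (Praeger and Saxl 1980).

**(G2)** Every finite simple group $S$ is generated by two elements, so $|\mathrm{Aut}\,S|\le|S|^2$. This relies on the classification of finite simple groups (Aschbacher and Guralnick 1984).

**(G3)** Let $|H|=h>8$ and $1\le s\le h/4$. A subgroup of $\mathrm{Sym}(H)$ of index less than $\binom hs$ contains $\mathrm{Alt}(H\setminus X)$ for some $X$ with $|X|<s$ (Dixon and Mortimer 1996, Theorem 5.2B).

We also use the following textbook facts. A minimal normal subgroup of a finite group is a direct power of a simple group. The centralizer of a transitive group of degree $b$ has order at most $b$. The orbits of a normal subgroup of a transitive group have equal size. For $k\ge5$, proper subgroups of $\mathrm{Alt}(k)$ have index at least $k$. For $k\ge7$, all automorphisms of $\mathrm{Alt}(k)$ are induced by $\mathrm{Sym}(k)$.

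**Lemma 3.** There is an integer $c_0\ge7$ with the following property. Let $|\Delta|=b\ge2$, and let $T\le\mathrm{Sym}(\Delta)$ be transitive, with $T\cong S^j$ for a simple group $S$. If $T\ne\mathrm{Alt}(\Delta)$, then the normalizer of $T$ in $\mathrm{Sym}(\Delta)$ has order at most $c_0^{\,b-1}$.

*Proof.* The normalizer has order at most $b\,|\mathrm{Aut}\,T|$. It therefore suffices to prove $\log|\mathrm{Aut}\,T|=O(b)$ with an absolute constant.

*Case 1: $S$ is abelian.* Then $|T|=b$, and $T$ is generated by at most $\log b$ elements. Hence $|\mathrm{Aut}\,T|\le b^{\log b}$.

*Case 2: $S$ is nonabelian and $j=1$.* By (G2) it suffices to show $|T|\le4^b$. Let $K$ be a maximal subgroup containing a point stabilizer, and let $k\le b$ be its index. The action of $T$ on the cosets of $K$ is faithful and primitive. If $|T|>4^k$, then (G1) gives $T\cong\mathrm{Alt}(k)$ and $K\cong\mathrm{Alt}(k-1)$, with $k\ge6$. Since $T\neq\mathrm{Alt}(\Delta)$, the point stabilizer is a proper subgroup of $K$. So $b\ge k(k-1)$, and $|T|\le k^{k-1}\le2^b$.

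*Case 3: $S$ is nonabelian and $T=S_1\times\dots\times S_j$ with $j\ge2$.* Take a minimal set of factors whose product is transitive, and multiply them in one at a time. By minimality, each step changes the orbits, so it at least doubles their common size. Hence there are at most $\log b$ such factors. The product of the other factors centralizes a transitive group, so there are at most $\log b$ of them too. Thus $j\le2\log b$.

If $S_1$ is transitive, then $|S|=|S_2|\le b$. Otherwise $S_1$ has $t\ge2$ orbits, of size $b/t\ge2$. It acts faithfully on each of them, and some other factor acts faithfully on the set of these $t$ orbits. So $S$ has a faithful action on at most $\sqrt b$ points. In both cases $\log|S|\le\sqrt b\log b$. Finally,
$$|\mathrm{Aut}\,T|=|\mathrm{Aut}\,S|^j\,j!\le|S|^{2j}j!,$$
and the logarithm of this is $O(\sqrt b\log^2b)$. ∎

**Theorem 1.** Let $m\ge3$, let $c=\max(c_0,m)$, and let $\Omega$ be finite. Every $G\le\mathrm{Sym}(\Omega)$ with $|G|>c^{|\Omega|}$ contains an $m$-natural subgroup.

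*Proof.* We use induction on $|\Omega|$. The group $G$ is nontrivial, so it has a minimal normal subgroup $T\cong S^j$, and $G$ permutes the orbits of $T$. For a $T$-orbit $\Delta$ with at least two points, let $Q_\Delta$ be the group induced on $\Delta$ by its setwise stabilizer in $G$. It normalizes the group $T^\Delta$ induced by $T$, which is again a direct power of $S$.

*Case 1: some such $\Delta$, of size $b$, has $|Q_\Delta|\le c^{b-1}$.* Let $\Delta_1,\dots,\Delta_t$ be the images of $\Delta$ under $G$. Call $\{\lambda_1,\dots,\lambda_t\}$ a *chart* if each $\lambda_i:\Delta\to\Delta_i$ is the restriction of an element of $G$. There are $|Q_\Delta|^t$ charts, and $G$ permutes them by composition. The stabilizer $G_1$ of one chart therefore satisfies
$$|G_1|\ge|G|/|Q_\Delta|^t>c^{|\Omega|-(b-1)t}.$$

If $g\in G_1$ maps $\Delta_i$ to $\Delta_{i'}$, then $g\lambda_i=\lambda_{i'}$. So the $b$ disjoint sets $O_x=\{\lambda_1(x),\dots,\lambda_t(x)\}$, for $x\in\Delta$, are $G_1$-invariant and carry equivalent actions. Remove all but one of them from $\Omega$. The group $G_1$ acts faithfully on the remaining $|\Omega|-(b-1)t$ points, and by induction it has a subgroup that is $m$-natural there. Restoring the removed sets only adds copies of rows and of fixed points. Hence this subgroup is $m$-natural on $\Omega$.

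*Case 2: every such $\Delta$ has $|Q_\Delta|>c^{|\Delta|-1}$.* By Lemma 3, $T^\Delta=\mathrm{Alt}(\Delta)$. For $b=|\Delta|$ we have $b^{b-1}\ge b!>c^{b-1}$, so $b>c$. Thus $S\cong\mathrm{Alt}(b)$, and $b$ is the same for all these orbits.

Let $S_1$ be a simple factor of $T$. Its image in each $T^\Delta$ is normal, so it is trivial or equal to $\mathrm{Alt}(\Delta)$, and the latter happens at least once. As $b\ge7$, all these nontrivial actions of $S_1$ are equivalent. So $S_1$ is $b$-natural, and since $b\ge m$ it contains an $m$-natural subgroup. ∎

### 3.3 Databases with one repair and many answer sets

In Example 1, half of the values are shifts, and these come with a successor relation. For tight bounds we need databases in which almost all values are interchangeable.

The schema $\mathcal G_2$ has one relation $r$ of arity 6, with $key(r)=\{1,2\}$, and two INDs:
$$d_1:\ r(X,I,Y,J,A,A')\to r(X,J,Y,\_,\_,\_),$$
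$$d_2:\ r(X,I,Y,J,A,A')\to r(Y,I,\_,\_,A',\_).$$
Both are FSKs. Identify $0,\dots,\ell$ with distinct values, and let $H$ be a finite set of other values. Define
$$D_2(\ell,H)=\{\,r(x,\ i,\ y,\ (i\bmod\ell)+1,\ a,\ (a+1)\bmod i)\ :\ x,y\in H,\ i\in[\ell],\ 0\le a<i\,\}.$$

The schema $\mathcal G_3$ has the relation $r$ without a key dependency, and a relation $p$ of arity 8 with $key(p)=\{1,2\}$. Its INDs are $d_1$, $d_2$ and
$$r(\bar x)\to p(\_,\_,\bar x),\qquad p(X,I,\_,\dots,\_)\to r(X,I,\_,\_,\_,\_).$$
All four are safe and NKC. The database $D_3(\ell,H)$ extends $D_2(\ell,H)$ with a fact $p(t_1,t_2,t_1,\dots,t_6)$ for each fact $r(t_1,\dots,t_6)$.

For both schemas, $q$ is the Boolean query $\exists\bar x\,r(\bar x)$. Let $L_\ell=\mathrm{lcm}(1,\dots,\ell)$. It is known that $L_\ell\ge2^\ell$ for $\ell\ge9$ (Nair 1982).

**Lemma 4.** Let $\nu\in\{2,3\}$. If $|H|<L_\ell$, the only repair of $D_\nu(\ell,H)$ under $\mathcal G_\nu$ is empty. If $|H|\ge L_\ell$, every repair satisfies $q$.

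*Proof.* Let $\nu=2$. It suffices to show that a nonempty consistent subset exists iff $|H|\ge L_\ell$.

Let $B$ be such a subset, and call $x$ *active* if it is the first value of a fact of $B$. For an active $x$, repeated use of $d_1$ gives a value $f(x)$ such that $B$ contains a fact $r(x,i,f(x),\_,a_i(x),\_)$ for every $i\in[\ell]$. The key makes $f(x)$ and $a_i(x)$ unique. By $d_2$, the value $f(x)$ is active and $a_i(f(x))\equiv a_i(x)+1\pmod i$. So $f^u(x)=f^v(x)$ implies that every $i\in[\ell]$ divides $u-v$. Hence $|H|\ge L_\ell$.

Conversely, take distinct $x_u\in H$, indexed by the integers modulo $L_\ell$. The facts
$$r(x_u,\ i,\ x_{u+1},\ (i\bmod\ell)+1,\ u\bmod i,\ (u+1)\bmod i)$$
form a nonempty consistent subset.

Now let $\nu=3$. A nonempty consistent subset contains an $r$-fact, by the last IND. Each of its $r$-facts requires the corresponding $p$-fact, so the key of $p$ makes the $r$-facts consistent with $\mathcal G_2$. Conversely, a consistent subset for $\mathcal G_2$ becomes one for $\mathcal G_3$ when the corresponding $p$-facts are added. ∎

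We can now prove the main result.

**Theorem 2.** Let $\nu\in\{2,3\}$, and let $P$ be an order-free program of width $w$ that computes $q$ over $\mathcal G_\nu$. For every sufficiently large $n$ there is a database $D$, with $n$ values and exactly one repair, such that:

1. if $P$ is aggregate-free, then $D\cup P$ has at least $\big(n/(3c_0w)\big)^n$ answer sets;
2. if $P$ is aggregate-stratified, then $D\cup P$ has at least $2^{n^{1/(w+1)}}$ answer sets.

*Proof.* Put $\ell=\lceil\log n\rceil$ and $h=n-\ell-1$. Let $D=D_\nu(\ell,H)$, where $|H|=h$ and $H$ contains no constant of $P$. Then $D$ has $n$ values. Since $h<2^\ell\le L_\ell$, its only repair is empty. So $D\cup P$ has an answer set $M$ with $ans\notin M$.

The group $\mathrm{Sym}(H)$ preserves $D$ and fixes the constants of $P$. As $P$ is order-free, this group permutes the answer sets. Let $G$ be the stabilizer of $M$. The orbit of $M$ consists of $h!/|G|$ answer sets.

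*No subgroup of $G$ satisfies the hypotheses of Lemma 2.* Suppose one did. Then $D_k=D_\nu(\ell,H')$, where $H'$ is $H$ together with the new columns. For large $k$ we have $|H'|\ge L_\ell$, so every repair of $D_k$ satisfies $q$. But $M_k$ would be an answer set of $D_k\cup P$ without $ans$, contradicting the correctness of $P$.

(1) By this observation and condition (a) of Lemma 2, $G$ has no $(w+2)$-natural subgroup. Theorem 1 gives $|G|\le\max(c_0,w+2)^h\le(c_0w)^n$. For large $n$,
$$h!\ge n!/n^{\ell+1}\ge(n/e)^n/n^{\ell+1}\ge(n/3)^n,$$
and the bound follows.

(2) Let $s=\lceil n^{1/(w+1)}\rceil$. For large $n$ we have $h>8$ and $s\le h/4$, so $\binom hs\ge(h/s)^s\ge2^s$. If the bound failed, $G$ would have index less than $\binom hs$. By (G3), it would contain $\mathrm{Alt}(H\setminus X)$ for some $X$ with $|X|<s$. This group is $m$-natural on the universe, with $d=1$, $m=n-o(n)$ and $|F|=O(n^{1/(w+1)})$. Then $\beta=O(n^{w/(w+1)})$, so condition (b) of Lemma 2 holds for large $n$. This is a contradiction. ∎

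The databases above have size polynomial in $n$, which gives the following consequence.

**Corollary 1.** Let $\Pi$ be the program of MRT for $q$ over $\mathcal G_2$. No order-free aggregate-stratified program computes the same query with a number of answer sets polynomial in the size of the database and the number of answer sets of $\Pi$.

For aggregate-free programs, the small schema of Example 1 already gives a bound that is exponential in the number of *facts*.

**Theorem 3.** Let $P$ be an order-free, aggregate-free program of width $w$ that computes $\exists\bar x\,rota(\bar x)$ over $\mathcal G_1$. For infinitely many $N$, there is a database with $N$ facts and exactly one repair on which $P$ has at least $2^{N/(7c_0w)}$ answer sets.

*Proof.* Let $c=c_0w$ and $h=6c$. Let $D$ be the union of $t$ full rotas on disjoint sets of values, each with $h+1$ shifts. Their sets of employees $H_1,\dots,H_t$ have size $h$ and avoid the constants of $P$. Then $N=th(h+1)$, and the only repair is empty.

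Take an answer set without $ans$, and let $G$ be its stabilizer in $\prod_j\mathrm{Sym}(H_j)$. Suppose $G$ had a $(w+2)$-natural subgroup. Each row is an orbit, so it lies in a single $H_j$. Adding one column thus gives a union of full rotas, at least one of which has more than $h$ employees. All repairs of that database are nonempty, but Lemma 2(a) gives it an answer set without $ans$. This is impossible.

Theorem 1 now yields $|G|\le c^{ht}$. Since $h!\ge(h/e)^h\ge(2c)^h$, the number of answer sets is at least $(h!)^t/c^{ht}\ge2^{ht}=2^{N/(h+1)}$, and $h+1\le7c$. ∎

## 4 Computation of CQA without Recursive Aggregates

We first give encodings that match Theorem 2 for every schema. We then identify a class of schemas for which nothing is lost.

### 4.1 General encoding

The following lemma packages the saturation technique of Eiter and Gottlob (1995). Formulas are evaluated over $\mathrm{dom}(D)$.

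**Lemma 5.** Let $\bar A$ and $\bar R$ be lists of new predicates. Let $\alpha$ be the conjunction of a first-order sentence over $\mathcal G$ and $\bar A$ with some comparisons between cardinalities of predicates in $\bar A$. Let $\psi$ be a universal sentence over $\mathcal G$, $\bar A$ and $\bar R$. Suppose that $v\ge1$ bounds the number of variable names in $\alpha$ and in $\psi$, all arities, and the sum of the two arities in each comparison.

Then there is an aggregate-stratified program of width at most $v$ whose answer sets on any nonempty $D$ correspond one-to-one to the interpretations of $\bar A$ satisfying
$$\alpha\wedge\neg\exists\bar R\,\psi .$$
The program is aggregate-free if $\alpha$ has no cardinality comparisons. On the empty database its only answer set is empty.

*Proof.* Compute a predicate $dom$ by projecting the relations, and write $dom(\bar x)$ for the conjunction of $dom(X)$ over all $X$ in $\bar x$. Guess each $A\in\bar A$ by the rule $A(\bar x)\vee A^-(\bar x)\leftarrow dom(\bar x)$. Evaluate the first-order part of $\alpha$ by non-recursive rules with negation, using one predicate per subformula. Reject the guesses that violate $\alpha$ by rules with empty heads. Aggregates occur only in these last rules.

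For each $R\in\bar R$, add
$$R(\bar x)\vee R^-(\bar x)\leftarrow dom(\bar x),\qquad R(\bar x)\leftarrow bad,\,dom(\bar x),\qquad R^-(\bar x)\leftarrow bad,\,dom(\bar x).$$
Put the negated matrix of $\psi$ in disjunctive normal form. For each disjunct $\gamma(\bar z)$, add $bad\leftarrow dom(\bar z),\gamma'(\bar z)$, where $\gamma'$ replaces each literal $\neg R$ with $R\in\bar R$ by $R^-$. Finally, add $\leftarrow\mathit{not}\ bad$.

By the splitting theorem (Lifschitz and Turner 1994), we may fix a guess satisfying $\alpha$. An answer set extending it must contain $bad$, and hence all atoms $R$ and $R^-$ over $\mathrm{dom}(D)$. This single candidate is minimal iff the rules for $R$, $R^-$ and $bad$ have no model without $bad$. Such a model remains a model when only one atom of each pair $R(t),R^-(t)$ is kept. So it exists iff some interpretation of $\bar R$ satisfies $\psi$.

To handle the empty database, define $nonempty\leftarrow dom(X)$ and add $nonempty$ to the bodies of all rules other than those for $dom$ and $nonempty$. ∎

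**Theorem 4.** For every schema $\mathcal G$ and query $q$ without order comparisons, there is $w_0$ such that, for each $w\ge w_0$, the query is computed by each of the following programs of width at most $w$:

1. an aggregate-free program with at most $(3n/w)^n$ answer sets per repair;
2. an aggregate-stratified program with at most $2^{n^{4/w}}$ answer sets per repair;
3. an aggregate-free program that uses a built-in total order on $\Gamma$ and has exactly one answer set per repair.

Here $n=|\mathrm{dom}(D)|$, and the bounds in (1) and (2) hold for all $n$ that are large in terms of $w$.

*Proof.* We apply Lemma 5. The list $\bar A$ contains predicates $g^r$ describing a set of facts $B$, and further predicates that we call the *advice*. The sentence $\alpha$ says that $B$ is a consistent subset of $D$ and that the advice is well formed. The query is evaluated on the predicates $g^r$. It remains to find $\psi$ such that, for every well-formed advice, $\exists\bar R\,\psi$ holds iff $B$ is not maximal. The answer sets then correspond to the pairs of a repair and an advice.

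Non-maximality is an existential second-order property: some consistent $B'$ satisfies $B\subsetneq B'\subseteq D$. Put its first-order part in negation normal form, and introduce an existentially quantified predicate for each subformula. Assert the predicate of the whole formula. Require each predicate to imply its subformula, with the immediate subformulas replaced by their predicates. All resulting conditions are universal, except for those of the form
$$\forall\bar x\,\big(R(\bar x)\to\exists y\,W(\bar x,y)\big).\tag{$*$}$$
So far, the number of variables depends only on $\mathcal G$. We use the advice to replace each condition $(*)$ by universal conditions on additional predicates in $\bar R$.

(1) Let $c=\lceil w/2\rceil$. The advice is a total preorder on $\mathrm{dom}(D)$ whose classes have size $c$, except that the last may be smaller. It comes with four predicates that $\alpha$ defines from it. The atoms $\mathit{first}(y)$ and $\mathit{last}(y)$ say that $y$ is in the first or the last class. The atom $\mathit{prev}(y,y')$ says that the class of $y$ immediately precedes that of $y'$. The atom $\mathit{class}(y_1,\dots,y_c)$ says that $\{y_1,\dots,y_c\}$ is a class.

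Replace $(*)$ by the universal closures of the following formulas, where $U$ is new:
$$R(\bar x)\wedge \mathit{last}(y)\to U(\bar x,y),$$
$$\mathit{class}(y_1,\dots,y_c)\wedge U(\bar x,y_1)\wedge\bigwedge_{i\le c}\neg W(\bar x,y_i)\ \to\ \neg \mathit{first}(y_1)\wedge\big(\mathit{prev}(y,y_1)\to U(\bar x,y)\big).$$
If $(*)$ holds, these are satisfied by letting $U(\bar x,y)$ mean that a witness lies in the class of $y$ or an earlier one. If $R(\bar x)$ holds and has no witness, then $U(\bar x,\cdot)$ propagates from the last class to the first, where the second formula fails.

The width is $c+O(1)$, which is at most $w$ for large $w$. The number of advices is positive and at most
$$n!/(c!)^{n/c-1}\le c!\,e\sqrt n\,(n/c)^n .$$
For large $n$ this is at most $(3n/w)^n$.

(2) Let $k=\lfloor w/4\rfloor+1$. The advice is a linear order on a nonempty set $S\subseteq\mathrm{dom}(D)$, together with an initial segment $Z$ of the lexicographic order on $S^k$. Using defined predicates for $\mathrm{dom}(D)$ and $(S\setminus\{\max S\})^k$, we require $|Z|=n$ and $(|S|-1)^k<n$. This forces $|S|=\lceil n^{1/k}\rceil$ and determines $Z$. So the number of advices is positive and at most $n^{\lceil n^{1/k}\rceil}$. As $1/k<4/w$, this is at most $2^{n^{4/w}}$ for large $n$.

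The predicates $\mathit{first}$, $\mathit{last}$ and $\mathit{prev}$ on $Z$ are definable with $3k$ variables. The construction in (1), applied to $k$-tuples and singleton classes, therefore eliminates any existential quantifier that ranges over $Z$. Add a predicate $\mathit{Num}$ to $\bar R$, with the conditions
$$\exists\bar z\in Z\ \mathit{Num}(y,\bar z),\qquad \mathit{Num}(y,\bar z)\wedge \mathit{Num}(y',\bar z)\to y=y',$$
where free variables are universally quantified. Since $|Z|=n$, these conditions are satisfiable and force $\mathit{Num}$ to induce a bijection between $\mathrm{dom}(D)$ and $Z$. Hence $(*)$ can be replaced by
$$R(\bar x)\to\exists\bar z\in Z\ W'(\bar x,\bar z),\qquad W'(\bar x,\bar z)\wedge \mathit{Num}(y,\bar z)\to W(\bar x,y),$$
with $W'$ new. All first-order existential quantifiers now range over $Z$ and can be eliminated. The width is $3k+O(1)$, which is at most $w$ for large $w$.

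(3) Use the construction in (1) with $c=1$, defining the preorder from the built-in order. There is exactly one advice. ∎

### 4.2 Optimized solution for safe foreign superkeys

When the cyclic INDs are SFSKs, maximality can be tested locally and no advice is needed.

**Theorem 5.** Let $\mathcal G$ and $q$ have no order comparisons, and let every cyclic IND of $\mathcal G$ be an SFSK. Then $q$ is computed by an order-free, aggregate-free program with exactly one answer set per repair.

*Proof.* Let $\mathcal G$ have $\rho$ relation names, of arity at most $a$. We claim that a consistent but non-maximal $B\subseteq D$ can be properly extended to a consistent subset of $D$ by at most $\rho a^a$ facts.

Let $B'$ be consistent, with $B\subsetneq B'\subseteq D$. Consider the strongly connected components of the IND graph that have facts in $B'\setminus B$. Choose one, $C$, from which no other such component is reachable, and a fact $f\in B'\setminus B$ over $C$. Let $E$ contain the facts of $B'\setminus B$ over $C$ whose key values all occur among the key values of $f$. Then $f\in E$, and $|E|\le\rho a^a$ because $B'$ satisfies the keys.

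As a subset of $B'$, the set $B\cup E$ satisfies all DCs. The facts of $B$ have their witnesses in $B$. Take a fact $e\in E$, an IND that applies to it, and a witness $e'\in B'$. If $e'\notin B$, then $e'$ is over $C$, by the choice of $C$. The IND is then cyclic, and hence an SFSK. So all key values of $e'$ are key values of $e$, which gives $e'\in E$. Thus $B\cup E$ is consistent, and the claim follows.

By the claim, "$B$ is a repair of $D$" is expressed by a first-order sentence $\alpha$. Apply Lemma 5 with this $\alpha$ and with $\psi$ false, and evaluate $q$ on $B$. ∎

All INDs of $\mathcal G_2$ are FSKs, and all INDs of $\mathcal G_3$ are safe. Theorem 2 therefore gives the following.

**Corollary 2.** Theorem 5 fails if "SFSK" is weakened to "FSK" or to "safe IND". This holds even for schemas with a single key dependency and no other DC, and even if aggregate-stratified programs are allowed.

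## 5 Related work and concluding remarks

Early repair programs mainly address universal constraints (Arenas et al. 2003; Eiter et al. 2008). Bravo and Bertossi (2006) treat referential constraints under a semantics with nulls, and obtain a one-to-one correspondence between stable models and repairs under an acyclicity assumption. MRT obtain this correspondence for arbitrary INDs under deletions. Theorem 2 shows that, for deletion repairs, no order-free program without recursive aggregates can do the same.

The $\Pi^p_2$-completeness of CQA (Chomicki and Marcinkowski 2005) cannot separate the languages of Table 1, because all of them express the problem. Molinaro et al. (2009) prove exponential lower bounds on the size of disjunctive databases that represent repairs. These are ground representations, whereas we consider fixed programs with arbitrary auxiliary predicates. Alviano et al. (2015) rewrite propositional recursive aggregates into monotone ones while preserving the answer sets. Once grounded, the aggregate of MRT is simply a conjunction whose length depends on the data. Corollary 1 shows that this easy elimination has no order-free counterpart before grounding.

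Several ideas used here come from earlier work. Guessing an order goes back to Fagin (1974) and is used by Eiter et al. (1997). That a unique witness must respect the automorphisms of the input is central to the study of implicit definability by Kolaitis (1990), and Saccà (1996) proves related limitations of unique stable models. These are the closest earlier results we know. They concern uniqueness, whereas Theorem 2 bounds the number of witnesses and also covers disjunctive minimality and counting.

The passage from small orbits to small supports through (G3) is standard for symmetric circuits (Dawar and Wilsenach 2020). The eventual stability of polynomial counts was used for aggregate query languages by Libkin and Wong (1997). Theorem 1 is in the tradition of the order bounds of Babai et al. (1982) and Kempe et al. (2007). Their results yield a large alternating composition factor and an element of small support, respectively, while pumping requires an alternating subgroup that acts naturally on all its nontrivial orbits.

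Our bounds count answer sets. They do not directly bound the running time of a solver, which need not enumerate them. They also leave open the effect of storing counts as values and computing with them. Within the order-free language considered here, the recursive aggregates of MRT can be removed without additional answer sets when the cyclic INDs are SFSKs, and in general only at the price shown in Table 1.
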